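\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}_{\psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}
\title{A Short Proof of the Dynamic Regret and Constraint Violation Bounds
for Distributed Online Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the guarantees of Li, Yi, Wen, Shi, Chai and Yang for
distributed online bilevel optimization with time-varying constraints and
compressed communication. We give a short, self-contained proof that their
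single-loop algorithm has dynamic network regret
$\mathcal{O}(T^{\max\{\theta_1,1-\theta_1\}}+T^{\theta_1}P_T+H_{1,T}+E_{1,T})$
and network cumulative constraint violation $\mathcal{O}(T^{1-\theta_1/2})$,
the latter becoming $\mathcal{O}(T^{1-\theta_1})$ under Slater's condition.
No assumption is added and no parameter range is narrowed. The proof rests on
one observation: when a sequence contracts toward a moving target, the
variation of the target bounds both the accumulated error and the variation of
the sequence itself. Three successive uses of this observation replace the
consensus lemmas, the two tracking lemmas and the weighted Lyapunov recursion
of the original analysis. A single mirror descent inequality then yields all
three bounds. The guarantees for the adaptive multi-loop algorithm follow in a
few more lines.
\end{abstract}

\section{Introduction}
Bilevel optimization models decisions whose cost depends on the solution of a
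second optimization problem, as in hyperparameter tuning and hierarchical
resource allocation. When the costs change over time, performance is measured
by regret. The authors of~\cite{Tarzanagh} bound the regret through the path
variations of the inner and outer minimizers, and the authors of~\cite{Jia}
obtain local regret bounds for single-loop and adaptive multi-loop methods.
These algorithms are centralized.

For single-level problems, inequality constraints and networks have been
studied in depth. The authors of~\cite{YuanLamperski} control the cumulative
constraint violation by maximizing a regularized Lagrangian over the dual
variable, and~\cite{YuanProutiere} carries this update to networks. The authors
of~\cite{Yi} show how Slater's condition then reduces the violation, and the
authors of~\cite{Zhang} retain the reduction under compressed communication.

Recently, the authors of~\cite{Li} combined these two lines of work. Their main
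result, \cite[Theorem~1]{Li}, concerns an algorithm in which each agent takes,
per round, one consensus step, one step toward the inner-level solution, and
one step toward a Hessian-inverse-vector product (HvP). They identify the
coupling of the resulting errors as the principal obstacle. Their proof, the
only one known to us, derives separate recursions for the inner-level and HvP
errors and merges them with a weight tuned to make the sum contract. It also
imports first- and second-power consensus estimates from~\cite{Yi}. Related
recursions for static bilevel problems appear in~\cite{Dizon,Zhou}.

In this paper, we show that the three errors can be bounded one after another
by the same elementary lemma. The contributions are the following.
\begin{enumerate}
\item[(i)] We treat the consensus, inner-level and HvP updates alike, as
contractions toward a moving target. It is standard that the accumulated error
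of such an iteration is bounded by the variation of its
target~\cite{Mokhtari}. Lemma~\ref{lem:track} also records the variation of the
\emph{iterates}. Each target is a Lipschitz function of the iterates of the
earlier stages, so the output of one application is the input of the next. No
joint recursion and no weight are needed.
\item[(ii)] We prove in Theorem~\ref{thm1} all of \cite[Theorem~1]{Li}. The
errors are expressed, on every sample path, through the local constraint
violations, and one inequality for these violations gives the three bounds.
Squared consensus errors never appear.
\item[(iii)] We recover in Theorem~\ref{thm2} the multi-loop guarantees of
\cite[Theorem~2]{Li} by changing one step of the proof.
\end{enumerate}

The algorithms and the rates are due to~\cite{Li}. Our outer-level estimate
uses known ideas, which we prove where needed: the mirror descent
inequality~\cite{Beck}, telescoping against a moving
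comparator~\cite{Zinkevich}, absorbing a violation into its
square~\cite{YuanProutiere}, and testing at the Slater point~\cite{Yi}.
TABLE~\ref{tab} compares the two analyses.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{COMPARISON OF THE TWO PROOFS OF THE SINGLE-LOOP THEOREM}
\label{tab}
\centering
\begin{tabular}{l|l|l}
\hline
Component & \cite{Li} & This paper\\ \hline
Consensus error & Imported bounds on its first and second powers
 & Lemma~\ref{lem:track}\\
Inner-level error & Dedicated recursion & Lemma~\ref{lem:track}\\
HvP error & Dedicated recursion & Lemma~\ref{lem:track}\\
Coupling of the last two & Lyapunov recursion with a tuned weight & Not needed\\
Primal--dual estimate & Two summed inequalities & One per-round inequality\\
Local to network violation & Separate arguments without and with Slater's condition
 & One argument\\
Lemmas & Six, of which three rest on other papers & Three, all proved here\\ \hline
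\end{tabular}
\end{table}

Section~\ref{sec2} states the problem and the assumptions.
Sections~\ref{sec3} and~\ref{sec4} treat the single-loop and the multi-loop
algorithm, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\textsl{Notations:} We write $[N]=\{1,\dots,N\}$, $\col(\cdot)$ for stacking,
$\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\mathcal{P}_{\mathcal S}$ for the projection onto a closed convex set
$\mathcal S$, and $[\cdot]_+$ for the componentwise positive part. Unless
limits are shown, sums over $i,j$ run over $[N]$ and sums over $t$ run over
$[T]$. The \emph{variation} of a sequence is
\[
V(\{a_t\})=\sum_{t=1}^{T-1}\|a_{t+1}-a_t\|.
\]
Both $a\lesssim b$ and $a=\mathcal{O}(b)$ mean $a\le cb$ for a constant $c>0$.
Constants may depend on the dimensions, $N$, $\X$, the constants in the
assumptions, the fixed algorithm parameters and the first-round quantity
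$\max_{i\in[N],x\in\X}\|y^*_{i,1}(x)\|$. They never depend on $t$, $T$, the
comparator or the sample path.

\section{Preliminaries and Problem Formulation}\label{sec2}
This section recalls the setting of~\cite{Li}, with the assumptions numbered as
they are there.

\subsection{Graph Theory}
There are $N$ agents on a directed graph $\mathcal G=([N],\mathcal E)$, and
agent $i$ hears agent $j$ when $(j,i)\in\mathcal E$. Messages are weighted by a
matrix $W$.
\begin{assumption}\label{as:graph}
The graph is strongly connected and $W$ is doubly stochastic. For some
$\underline w\in(0,1)$, we have $[W]_{ij}\ge\underline w$ when
$(j,i)\in\mathcal E$ or $i=j$, and all other entries vanish.
\end{assumption}

\subsection{Bregman Divergence}
Let $\X\subset\R^q$ be compact and convex with diameter $d(\X)$, and let $\psi$
be continuously differentiable and $\eta$-strongly convex on $\X$. The
divergence $\D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$ satisfies
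$\D(u,x)\ge\frac\eta2\|u-x\|^2$ and, by direct expansion,
\begin{equation}\label{three}
\langle\nabla\psi(z)-\nabla\psi(x),u-z\rangle=\D(u,x)-\D(u,z)-\D(z,x).
\end{equation}

\subsection{Problem Formulation}
In round $t$, agent $i$ chooses $x_{i,t}\in\X$ and then learns
$f_{i,t},g_{i,t}:\R^q\times\R^p\to\R$ and $h_{i,t}:\R^q\to\R^{m_i}$. With
$h_t=\col(h_{1,t},\dots,h_{N,t})$, the problem of that round is to minimize
\[
f_t(x)=\frac1N\sum_i F_{i,t}(x),\qquad
F_{i,t}(x)=f_{i,t}(x,y^*_{i,t}(x)),\qquad
y^*_{i,t}(x)=\arg\min_{y\in\R^p}g_{i,t}(x,y),
\]
over $\X_t=\{x\in\X:h_t(x)\le\mathbf 0\}$. It is assumed that
$\Omega=\bigcap_{t\in[T]}\X_t\ne\emptyset$. For comparators $u_t\in\X_t$, put
\[
\Reg(\{u_t\})=\frac1N\sum_{i,t}\big(f_t(x_{i,t})-f_t(u_t)\big),\qquad
\text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.
\]
The second quantity is the network cumulative constraint violation. The dynamic
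network regret is $\text{Net-Reg}(T)=\Reg(\{x_t^*\})$, where $x_t^*$ minimizes
$f_t$ on $\X_t$. The static network regret $\text{Net-SReg}(T)$ uses instead a
fixed minimizer of $\sum_tf_t$ on $\Omega$. The outer-level, inner-level and
gradient path variations are
\begin{align*}
P_T&=V(\{x_t^*\}),\qquad
H_{1,T}=\sum_{t=1}^{T-1}\sup_{i,x}\|y^*_{i,t+1}(x)-y^*_{i,t}(x)\|,\\
E_{1,T}&=\sum_{t=1}^{T-1}\Big(
\sup_{i,x,y}\|\nabla^2_{yy}(g_{i,t+1}-g_{i,t})(x,y)\|
+\sup_{i,x,y}\|\nabla_y(f_{i,t+1}-f_{i,t})(x,y)\|\Big),
\end{align*}
with suprema over $i\in[N]$, $x\in\X$ and $y\in\R^p$. All constants in the
following assumptions are uniform in $i$ and $t$.

\begin{assumption}\label{as:outer}
Each $f_{i,t}$ has a Lipschitz continuous gradient, with
$\|\nabla_xf_{i,t}\|\le C_{f,x}$ and $\|\nabla_yf_{i,t}\|\le C_{f,y}$. Each
$f_t$ is convex on $\X$.
\end{assumption}
\begin{assumption}\label{as:inner}
Each $g_{i,t}$ is twice continuously differentiable, with
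$0\prec\mu_gI\preceq\nabla^2_{yy}g_{i,t}\preceq L_{g,y}I$ and
$\|\nabla^2_{xy}g_{i,t}\|\le C_{g,xy}$. Both $\nabla^2_{xy}g_{i,t}$ and
$\nabla^2_{yy}g_{i,t}$ are Lipschitz continuous in $(x,y)$.
\end{assumption}
\begin{assumption}\label{as:con}
The components of $h_{i,t}$ are convex, and $\|\nabla h_{i,t}\|\le G_h$.
\end{assumption}
\begin{assumption}\label{as:breg}
On $\X$, the map $\nabla\psi$ is $L_\psi$-Lipschitz, and $\D$ is $K$-Lipschitz
in its first argument and convex in its second. In particular,
$0\le\D\le Kd(\X)$.
\end{assumption}
\begin{assumption}[Slater's condition]\label{as:slater}
Some $x_s\in\X$ and $\varsigma_s>0$ satisfy $h_t(x_s)\le-\varsigma_s\mathbf 1$
for all $t\in[T]$.
\end{assumption}
\begin{assumption}\label{as:comp}
Each call of the compressor $\mathcal C$ obeys
$\E_{\mathcal C}\|\mathcal C(a)-a\|^2\le C$, whatever its input $a\in\R^q$.
\end{assumption}
The compressor is the only source of randomness. The individual functions
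$F_{i,t}$ need not be convex.

Define the HvP and the surrogate hypergradient by
\[
\nu_{i,t}(x,y)=[\nabla^2_{yy}g_{i,t}(x,y)]^{-1}\nabla_yf_{i,t}(x,y),\qquad
\tilde\nabla f_{i,t}(x,y,v)=\nabla_xf_{i,t}(x,y)-\nabla^2_{xy}g_{i,t}(x,y)v.
\]
Fix $r_v\ge C_{f,y}/\mu_g$, so that $\nu_{i,t}$ takes values in
$\B=\{v\in\R^p:\|v\|\le r_v\}$. The implicit function theorem, applied to
$\nabla_yg_{i,t}(x,y^*_{i,t}(x))=0$, and the chain rule give, at
$y=y^*_{i,t}(x)$,
\begin{equation}\label{hyper}
\nabla y^*_{i,t}(x)=-\nabla^2_{xy}g_{i,t}(x,y)[\nabla^2_{yy}g_{i,t}(x,y)]^{-1},
\qquad
\nabla F_{i,t}(x)=\tilde\nabla f_{i,t}\big(x,y,\nu_{i,t}(x,y)\big).
\end{equation}

\section{Single-loop Distributed Compressed Online Primal--Dual Algorithm}
\label{sec3}
We recall the single-loop (SDCO-PD) algorithm \cite[Algorithm~1]{Li} and then
state its guarantees.

\subsection{Algorithm Description}
Start from $\hat z_{i,0}=\mathbf 0$, $z_{i,1}\in\X$ and
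$y_{i,1}=v_{i,1}=\mathbf 0$. Round $t$ consists of the following updates for
every $i$:
\begin{subequations}\label{alg}
\begin{align}
\hat z_{i,t}&=\mathcal P_{\X}\big(\hat z_{i,t-1}
 +s_t\,\mathcal C((z_{i,t}-\hat z_{i,t-1})/s_t)\big),\label{alg:c}\\
x_{i,t}&=\textstyle\sum_j[W]_{ij}\hat z_{j,t},\label{alg:x}\\
y_{i,t+1}&=\Phi_{i,t}(y_{i,t}),\qquad v_{i,t+1}=\Psi_{i,t}(v_{i,t}),
 \label{alg:yv}\\
d_{i,t}&=\tilde\nabla f_{i,t}(x_{i,t},y_{i,t+1},v_{i,t+1}),\qquad
 \varphi_{i,t+1}=\gamma_t[h_{i,t}(x_{i,t})]_+,\label{alg:d}\\
z_{i,t+1}&=\arg\min_{z\in\X}\big\{\alpha_t\langle z,\,
 d_{i,t}+\nabla h_{i,t}(x_{i,t})^{\top}\varphi_{i,t+1}\rangle
 +\D(z,x_{i,t})\big\}.\label{alg:z}
\end{align}
\end{subequations}
Here the inner-level step and the HvP step are
\begin{align*}
\Phi_{i,t}(y)&=y-\beta\nabla_yg_{i,t}(x_{i,t},y),\\
\Psi_{i,t}(v)&=\mathcal P_{\B}\big(v
 -\lambda\nabla^2_{yy}g_{i,t}(x_{i,t},y_{i,t+1})v
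 +\lambda\nabla_yf_{i,t}(x_{i,t},y_{i,t+1})\big).
\end{align*}
Their fixed points, which serve as the targets of round $t$, are
\[
y^\circ_{i,t}=y^*_{i,t}(x_{i,t}),\qquad
v^\circ_{i,t}=\nu_{i,t}(x_{i,t},y_{i,t+1}).
\]

\subsection{Performance Analysis}
\begin{theorem}\label{thm1}
Let Assumptions~\ref{as:graph}--\ref{as:breg} and~\ref{as:comp} hold. Run
\eqref{alg} with $0<\beta\le2/(\mu_g+L_{g,y})$, $0<\lambda\le1/L_{g,y}$ and
\[
\alpha_t=\frac{\alpha_0}{t^{\theta_1}},\qquad
\gamma_t=\frac{\gamma_0}{\alpha_t},\qquad s_t=\frac{s_0}{t^{\theta_2}},
\]
where $\alpha_0,s_0>0$, $\theta_1\in(0,1)$, $\theta_2\ge1$ and
$0<\gamma_0\le\eta/(4G_h^2)$. For every $T\ge1$,
\begin{align}
\E[\text{Net-Reg}(T)]&=\mathcal O\big(T^{\max\{\theta_1,1-\theta_1\}}
 +T^{\theta_1}P_T+H_{1,T}+E_{1,T}\big),\label{res:reg}\\
\E[\text{Net-CCV}(T)]&=\mathcal O(T^{1-\theta_1/2}).\label{res:ccv}
\end{align}
With Assumption~\ref{as:slater} in addition,
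\begin{equation}\label{res:slater}
\E[\text{Net-CCV}(T)]=\mathcal O(T^{1-\theta_1}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm1}.
\end{IEEEproof}

The case $\theta_2=\theta_1+1$ is \cite[Theorem~1]{Li}. The range
$\theta_2\ge1$, known for single-level problems~\cite{Zhang}, needs no extra
work. The proof covers every sequence of comparators $u_t\in\X_t$, with
$V(\{u_t\})$ in place of $P_T$. A constant sequence gives the static bound.

\begin{corollary}
Under the hypotheses of \eqref{res:reg},
$\E[\text{Net-SReg}(T)]=\mathcal O(T^{\max\{\theta_1,1-\theta_1\}}
+H_{1,T}+E_{1,T})$.
\end{corollary}

\begin{remark}
The updates \eqref{alg} form a feedback loop, since $y$ and $v$ enter the next
primal step. However, $d_{i,t}$ is bounded whatever the tracking errors are,
because $v_{i,t+1}\in\B$. The \emph{length} of a primal step is therefore
controlled by the stepsize and the current violation alone. At the level of
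variations, the loop becomes the chain
\[
\text{network average}\ \longrightarrow\ \{x_{i,t}\}\ \longrightarrow\
\{y_{i,t+1}\}\ \longrightarrow\ \{v_{i,t+1}\},
\]
and each arrow is one application of Lemma~\ref{lem:track}.
\end{remark}

\section{Adaptive Multi-loop Distributed Compressed Online Primal--Dual
Algorithm}\label{sec4}
We now turn to the multi-loop (AMDCO-PD) algorithm \cite[Algorithm~2]{Li}.

\subsection{Algorithm Description}
Only \eqref{alg:yv} changes. Given $\delta>0$ and an integer $M\ge1$, it is
replaced by
\begin{equation}\label{multi}
y_{i,t+1}=\Phi_{i,t}^{K_{i,t}}(y_{i,t}),\qquad
v_{i,t+1}=\Psi_{i,t}^{M}(v_{i,t}),
\end{equation}
where powers denote iteration and $K_{i,t}$ is the least $k\ge0$ with
$\|\nabla_yg_{i,t}(x_{i,t},\Phi^k_{i,t}(y_{i,t}))\|\le\delta$. The total number
of inner steps is $\mathcal I_{net}=\sum_{i,t}K_{i,t}$.

\subsection{Performance Analysis}
\begin{theorem}\label{thm2}
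Let Assumptions~\ref{as:graph}--\ref{as:breg} and~\ref{as:comp} hold. Run the
multi-loop algorithm with the parameters of Theorem~\ref{thm1},
$\lambda<1/L_{g,y}$, $M=\max\{1,\lceil-\ln T/\ln(1-\lambda\mu_g)\rceil\}$ and
$\delta=\mathcal O(T^{-1/2})$. Then \eqref{res:ccv} holds, and
\begin{align}
\E[\text{Net-Reg}(T)]&=\mathcal O\big(T^{\max\{\theta_1,1-\theta_1\}}
 +T^{\theta_1}P_T\big),\label{res:reg2}\\
\mathcal I_{net}&=\mathcal O\big(T\ln(2+1/\delta)+H_{1,T}\big)
 \quad\text{on every sample path}.\label{res:count}
\end{align}
With Assumption~\ref{as:slater} in addition, \eqref{res:slater} holds.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm2}.
\end{IEEEproof}

A constant comparator again gives the static bound.
\begin{corollary}
Under the hypotheses of \eqref{res:reg2},
$\E[\text{Net-SReg}(T)]=\mathcal O(T^{\max\{\theta_1,1-\theta_1\}})$.
\end{corollary}

\begin{remark}
For $\delta=\Theta(T^{-1/2})$ and $T\ge2$, \eqref{res:count} is the count
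$\mathcal O(T\log\sqrt T+H_{1,T})$ of \cite[Theorem~2]{Li}. A lower bound on
$\delta$ is implicit there too, as the estimate in that proof contains the term
$T\ln(1/\delta)$.
\end{remark}

\section{Conclusions}\label{sec5}
This paper gave a short proof of the regret and constraint violation bounds
of~\cite{Li}. Carrying the variation of each sequence along with its tracking
error allowed one lemma to handle consensus, inner-level tracking and HvP
tracking in turn. The estimates hold on every sample path, and the compressor
enters only through the mean size of its error. We did not optimize the
dependence of the constants on the network or on the condition number.

\appendix
\subsection{Useful Lemmas}
The hypotheses of \eqref{res:reg} are in force throughout. Bold letters stack
the agents' vectors, as in $\bm x_t=\col(x_{1,t},\dots,x_{N,t})$. Let
$\bar x_t=\frac1N\sum_ix_{i,t}$, and let $\bar{\bm x}_t$ consist of $N$ copies
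of $\bar x_t$. The local violation, the compression error, the disagreement and
the tracking error are
\begin{align*}
r_t&=\Big(\sum_i\|[h_{i,t}(x_{i,t})]_+\|^2\Big)^{1/2},&
e_t&=\|\hat{\bm z}_{t+1}-\bm z_{t+1}\|,\\
\Delta_t&=\|\bm x_t-\bar{\bm x}_t\|,&
\tau_{i,t}&=\|y_{i,t+1}-y^\circ_{i,t}\|+\|v_{i,t+1}-v^\circ_{i,t}\|.
\end{align*}
For $t\ge1$, the points $z_{i,t}$, $\hat z_{i,t}$, $x_{i,t}$ and $\bar x_t$ lie
in $\X$, and $v_{i,t}\in\B$.

\begin{lemma}\label{lem:track}
Let $\rho\in[0,1)$ and $b_t\ge0$. Suppose that
$\|a_{t+1}-a^\circ_{t+1}\|\le\rho\|a_t-a^\circ_{t+1}\|+b_t$ for $1\le t<T$.
Then
\[
V(\{a_t\})+\sum_t\|a_t-a_t^\circ\|\le\frac4{1-\rho}
\Big(\|a_1-a_1^\circ\|+V(\{a^\circ_t\})+\sum_{t=1}^{T-1}b_t\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=\sum_t\|a_t-a^\circ_t\|$, and let $S$ be the quantity in
parentheses. Summing
\[
\|a_{t+1}-a^\circ_{t+1}\|\le\rho\|a_t-a^\circ_t\|
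+\|a^\circ_{t+1}-a^\circ_t\|+b_t
\]
gives $\Lambda\le\rho\Lambda+S$. The triangle inequality gives
$V(\{a_t\})\le V(\{a_t^\circ\})+2\Lambda$. Hence
$V(\{a_t\})+\Lambda\le S+3\Lambda\le4S/(1-\rho)$.
\end{IEEEproof}

The next lemma collects the standard contraction and Lipschitz properties that
make Lemma~\ref{lem:track} applicable.

\begin{lemma}\label{lem:basic}
The following statements hold uniformly in $i$ and $t$.
\begin{enumerate}
\item[(i)] There is $\sigma\in[0,1)$, depending only on $N$ and
$\underline w$, such that $\|Wa\|\le\sigma\|a\|$ whenever
$\mathbf 1^{\top}a=0$.
\item[(ii)] The maps $\Phi_{i,t}$ and $\Psi_{i,t}$ are contractions with
factors $1-\beta\mu_g$ and $1-\lambda\mu_g$, both in $[0,1)$.
\item[(iii)] For $x\in\X$, $y\in\R^p$ and $v\in\B$, the maps $y^*_{i,t}$,
$\nu_{i,t}$ and $\tilde\nabla f_{i,t}$ are Lipschitz continuous, and
$\|\tilde\nabla f_{i,t}\|\le G:=C_{f,x}+C_{g,xy}r_v$. Moreover,
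$\sum_{t=1}^{T-1}\sup_{x,y}\|\nu_{i,t+1}(x,y)-\nu_{i,t}(x,y)\|\lesssim E_{1,T}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By Jensen's inequality, $\|Wa\|^2\le\sum_{i,j}[W]_{ij}a_j^2=\|a\|^2$. Since
$[W]_{ii}>0$, equality forces $a_j=a_i$ on every edge, and then $a$ is
constant. So $\|Wa\|<1$ for every unit vector $a\perp\mathbf 1$ and every $W$
allowed by Assumption~\ref{as:graph}. For given $N$ and $\underline w$ these
pairs $(a,W)$ form a compact set, and the claim follows.

(ii) For $0<\kappa\le2/(\mu_g+L_{g,y})$, the symmetric matrix
$I-\kappa\nabla^2_{yy}g_{i,t}$ has its spectrum in
$[1-\kappa L_{g,y},1-\kappa\mu_g]$, so its norm is at most $1-\kappa\mu_g$.
With $\kappa=\beta$ this matrix is the Jacobian of $\Phi_{i,t}$. With
$\kappa=\lambda$ it is the Jacobian of $\Psi_{i,t}$ before the projection,
which is nonexpansive.

(iii) By \eqref{hyper}, $\|\nabla y^*_{i,t}\|\le C_{g,xy}/\mu_g$. The claims on
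$\tilde\nabla f_{i,t}$ hold because $\nabla_xf_{i,t}$, $\nabla^2_{xy}g_{i,t}$
and $v$ are all bounded and Lipschitz. Finally, if $Q\nu=b$ and $Q'\nu'=b'$
with $Q\succeq\mu_gI$ and $\nu'\in\B$, then
\[
\mu_g\|\nu-\nu'\|\le\|Q(\nu-\nu')\|=\|b-b'-(Q-Q')\nu'\|
\le\|b-b'\|+r_v\|Q-Q'\|.
\]
Both claims on $\nu_{i,t}$ follow by taking for $(Q,b)$ and $(Q',b')$ the values
of $(\nabla^2_{yy}g_{i,t},\nabla_yf_{i,t})$ at two points, or in two
consecutive rounds.
\end{IEEEproof}

\begin{lemma}\label{lem:md}
We have $\|\bm z_{t+1}-\bm x_t\|\lesssim\alpha_t+r_t$. Moreover, let
$U_t(u)=\sum_i\D(u,x_{i,t})$. There is a constant $c$ such that, for all
$u\in\X$ and $\varsigma\ge0$ with $h_t(u)\le-\varsigma\mathbf 1$,
\begin{equation}\label{master}
\alpha_t\sum_i\langle d_{i,t},x_{i,t}-u\rangle+\frac{\gamma_0}2r_t^2
+\gamma_0\varsigma r_t\le U_t(u)-U_{t+1}(u)+c(\alpha_t^2+e_t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
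Fix $i$ and write $x=x_{i,t}$, $z=z_{i,t+1}$, $h_+=[h_{i,t}(x)]_+$ and
$\xi=\alpha_td_{i,t}+\gamma_0\nabla h_{i,t}(x)^{\top}h_+$. Since
$\alpha_t\gamma_t=\gamma_0$, the optimality condition of \eqref{alg:z} and
\eqref{three} give
\begin{equation}\label{opt}
\langle\xi,z-u'\rangle\le\D(u',x)-\D(u',z)-\D(z,x)\qquad\text{for all }u'\in\X.
\end{equation}
Taking $u'=x$ yields $\eta\|z-x\|\le\|\xi\|\le G\alpha_t+\gamma_0G_h\|h_+\|$,
which proves the first claim. Taking $u'=u$, adding
$\langle\xi,x-z\rangle\le\|\xi\|^2/\eta$, and using
$\gamma_0\le\eta/(4G_h^2)$, we obtain
\[
\langle\xi,x-u\rangle\le\D(u,x)-\D(u,z)+\frac{2G^2\alpha_t^2}{\eta}
+\frac{\gamma_0}2\|h_+\|^2.
\]
On the left side, convexity of the components of $h_{i,t}$ gives
\[
\langle\nabla h_{i,t}(x)^{\top}h_+,x-u\rangle
\ge\langle h_+,h_{i,t}(x)-h_{i,t}(u)\rangle\ge\|h_+\|^2+\varsigma\|h_+\|.
\]
Sum over $i$, noting that the norms $\|h_+\|$ add up to at least $r_t$. This
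gives \eqref{master} with $\sum_i\D(u,z_{i,t+1})$ in place of $U_{t+1}(u)$. To
finish, observe that
\[
U_{t+1}(u)\le\sum_i\D(u,\hat z_{i,t+1})
\le\sum_i\D(u,z_{i,t+1})+\sqrt N L_\psi d(\X)e_t.
\]
The first inequality uses \eqref{alg:x}, the convexity of $\D(u,\cdot)$ and
double stochasticity. The second holds because, by \eqref{three},
$\D(u,\hat z)-\D(u,z)\le\langle\nabla\psi(z)-\nabla\psi(\hat z),u-\hat z\rangle$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm1}}\label{app:thm1}
\begin{IEEEproof}
Put $A=1+\sum_t(\alpha_t+e_t)$ and $R=\sum_tr_t$. By \eqref{alg:c},
$\hat z_{i,t+1}=\mathcal P_{\X}(z_{i,t+1}+s_{t+1}(\mathcal C(a)-a))$, where $a$
is the input of the compressor. Since $z_{i,t+1}\in\X$,
Assumption~\ref{as:comp} gives $\E[e_t]\le\sqrt{NC}\,s_{t+1}\lesssim1/t$. Hence
\begin{equation}\label{mean}
\E[A]\lesssim T^{1-\theta_1},\qquad
\sum_t\frac{\E[e_t]}{\alpha_t}\lesssim T^{\theta_1}.
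\end{equation}
All displayed estimates below hold on every sample path.

(i) \emph{Consensus.} Let $b_t=\|\hat{\bm z}_{t+1}-\bm x_t\|$. By
Lemma~\ref{lem:md}, $b_t\lesssim\alpha_t+r_t+e_t$, so $\sum_tb_t\lesssim A+R$.
Mixing preserves averages, so the blocks of $\hat{\bm z}_{t+1}$ have average
$\bar x_{t+1}$. As averaging is an orthogonal projection,
$\|\bar{\bm x}_{t+1}-\bar{\bm x}_t\|\le b_t$. By Lemma~\ref{lem:basic}(i),
\[
\|\bm x_{t+1}-\bar{\bm x}_{t+1}\|
=\|(W\otimes I)(\hat{\bm z}_{t+1}-\bar{\bm x}_{t+1})\|
\le\sigma\|\bm x_t-\bar{\bm x}_{t+1}\|+b_t.
\]
Since $\Delta_1\lesssim1$, Lemma~\ref{lem:track} with target $\bar{\bm x}_t$
yields
\begin{equation}\label{stage:x}
V(\{\bm x_t\})+\sum_t\Delta_t\lesssim A+R.
\end{equation}

(ii) \emph{Inner-level and HvP tracking.} Fix $i$. By
Lemma~\ref{lem:basic}(ii), Lemma~\ref{lem:track} applies with $b_t=0$ to
$(a_t,a_t^\circ)=(y_{i,t+1},y^\circ_{i,t})$ and to
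$(a_t,a_t^\circ)=(v_{i,t+1},v^\circ_{i,t})$. The initial errors are at most
$\|y^\circ_{i,1}\|\lesssim1$ and $r_v$. Bounding the variation of each target
by Lemma~\ref{lem:basic}(iii), we get
\begin{align*}
V(\{y_{i,t+1}\})+\sum_t\|y_{i,t+1}-y^\circ_{i,t}\|
&\lesssim1+V(\{y^\circ_{i,t}\})\lesssim1+V(\{x_{i,t}\})+H_{1,T},\\
\sum_t\|v_{i,t+1}-v^\circ_{i,t}\|
&\lesssim1+V(\{v^\circ_{i,t}\})
\lesssim1+V(\{x_{i,t}\})+V(\{y_{i,t+1}\})+E_{1,T}.
\end{align*}
Together with \eqref{stage:x}, these give
\begin{equation}\label{stage:yv}
\sum_{i,t}\tau_{i,t}\lesssim A+R+Z,\qquad\text{where }Z=H_{1,T}+E_{1,T}.
\end{equation}

(iii) \emph{Constraint violation.} Each $h_{j,t}$ is Lipschitz and
$\|x_{i,t}-x_{j,t}\|\le2\Delta_t$, so
$\|[h_t(x_{i,t})]_+\|\lesssim r_t+\Delta_t$. By \eqref{stage:x},
\[
\text{Net-CCV}(T)\lesssim A+R.
\]
Now sum \eqref{master} over $t$, with a pair $(u,\varsigma)$ that is admissible
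in every round. Since $|\langle d_{i,t},x_{i,t}-u\rangle|\le Gd(\X)$,
$0\le U_t\le NKd(\X)$ and $\alpha_t^2\le\alpha_0\alpha_t$, we obtain
\[
\sum_tr_t^2+\varsigma R\lesssim A.
\]
With $u\in\Omega$ and $\varsigma=0$, the Cauchy--Schwarz inequality gives
$R\lesssim\sqrt{TA}$. With $u=x_s$ and $\varsigma=\varsigma_s$, we get
$R\lesssim A$. As $\E[\sqrt{TA}]\le\sqrt{T\E[A]}$, \eqref{res:ccv} and
\eqref{res:slater} follow from \eqref{mean}.

(iv) \emph{Regret.} Let $u_t\in\X_t$ for $t\in[T]$, and set $u_{T+1}=u_T$.
Write $\bar y=y^*_{i,t}(\bar x_t)$. The three Lipschitz properties in
Lemma~\ref{lem:basic}(iii) and \eqref{hyper} show, in this order, that each of
\[
\|y_{i,t+1}-\bar y\|,\qquad\|v_{i,t+1}-\nu_{i,t}(\bar x_t,\bar y)\|,\qquad
\|d_{i,t}-\nabla F_{i,t}(\bar x_t)\|
\]
is $\mathcal O(\Delta_t+\tau_{i,t})$. The function $f_t$ is convex, and it is
$G$-Lipschitz by \eqref{hyper}. Hence, for every agent $j$,
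\begin{align*}
f_t(x_{j,t})-f_t(u_t)
&\le G\Delta_t+\frac1N\sum_i\langle\nabla F_{i,t}(\bar x_t),\bar x_t-u_t\rangle\\
&\le2G\Delta_t+\frac1N\sum_i\Big(\langle d_{i,t},x_{i,t}-u_t\rangle
+d(\X)\|d_{i,t}-\nabla F_{i,t}(\bar x_t)\|\Big).
\end{align*}
By \eqref{stage:x} and \eqref{stage:yv}, there is thus a constant $c_1$ with
\begin{equation}\label{reg1}
\Reg(\{u_t\})\le\frac1N\sum_{i,t}\langle d_{i,t},x_{i,t}-u_t\rangle+c_1(A+R+Z).
\end{equation}

Next take $u=u_t$ and $\varsigma=0$ in \eqref{master}, divide by $N\alpha_t$,
and sum over $t$. Assumption~\ref{as:breg} gives
$U_{t+1}(u_t)\ge U_{t+1}(u_{t+1})-NK\|u_{t+1}-u_t\|$. Since $1/\alpha_t$
increases and $0\le U_t\le NKd(\X)$, summation by parts gives
$\sum_t(U_t(u_t)-U_{t+1}(u_{t+1}))/\alpha_t\le NKd(\X)/\alpha_T$. Therefore
\begin{equation}\label{reg2}
\frac1N\sum_{i,t}\langle d_{i,t},x_{i,t}-u_t\rangle
\le\frac{K\big(d(\X)+V(\{u_t\})\big)}{\alpha_T}
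+\frac cN\sum_t\Big(\alpha_t+\frac{e_t}{\alpha_t}\Big)
-\sum_t\frac{\gamma_0r_t^2}{2N\alpha_t}.
\end{equation}
The last sum absorbs the term $c_1R$ of \eqref{reg1}, because
$c_1r_t-\gamma_0r_t^2/(2N\alpha_t)\le Nc_1^2\alpha_t/(2\gamma_0)$. We conclude
that
\begin{equation}\label{reg3}
\Reg(\{u_t\})\lesssim T^{\theta_1}\big(1+V(\{u_t\})\big)+A
+\sum_t\frac{e_t}{\alpha_t}+Z.
\end{equation}
Taking $u_t=x_t^*$ and using \eqref{mean} proves \eqref{res:reg}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}\label{app:thm2}
\begin{IEEEproof}
Outside step (ii), the lemmas and the preceding proof use \eqref{alg:yv} only
through the fact that $v_{i,t+1}\in\B$. This remains true under \eqref{multi},
so the violation bounds are unchanged. Strong convexity and the stopping rule
give $\|y_{i,t+1}-y^\circ_{i,t}\|\le\delta/\mu_g$. Lemma~\ref{lem:basic}(ii)
gives $\|v_{i,t+1}-v^\circ_{i,t}\|\le2r_v(1-\lambda\mu_g)^M\le2r_v/T$. Hence
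\eqref{stage:yv}, and with it \eqref{reg3}, holds with
$Z=\sqrt T\le T^{\max\{\theta_1,1-\theta_1\}}$. This proves \eqref{res:reg2}.

To count the inner steps, let $\ell_{i,t}=\|y_{i,t}-y^\circ_{i,t}\|$. After $k$
steps the gradient norm is at most
$L_{g,y}(1-\beta\mu_g)^k\ell_{i,t}\le L_{g,y}\exp(-\beta\mu_gk)\ell_{i,t}$, so
\[
K_{i,t}\le1+\frac{\ln(1+L_{g,y}\ell_{i,t}/\delta)}{\beta\mu_g}
\le1+\frac{\ln(1+L_{g,y}/\delta)+\ell_{i,t}}{\beta\mu_g}.
\]
We have $\ell_{i,1}\lesssim1$, and
$\ell_{i,t}\le\delta/\mu_g+\|y^\circ_{i,t}-y^\circ_{i,t-1}\|$ for $t\ge2$.
Since $V(\{y^\circ_{i,t}\})\lesssim V(\{x_{i,t}\})+H_{1,T}\le Td(\X)+H_{1,T}$,
it follows that $\sum_t\ell_{i,t}\lesssim T+H_{1,T}$. Summing the bound on
$K_{i,t}$ over $i$ and $t$ proves \eqref{res:count}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Tarzanagh} D.~A. Tarzanagh, P.~Nazari, B.~Hou, L.~Shen, and
L.~Balzano, ``Online bilevel optimization: Regret analysis of online
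alternating gradient methods,'' arXiv:2207.02829, 2022.

\bibitem{Jia} T.~Jia, H.~Wang, and C.~Chen, ``Achieving better local regret
bound for online non-convex bilevel optimization,'' arXiv:2602.06457, 2026.

\bibitem{YuanLamperski} J.~Yuan and A.~Lamperski, ``Online convex optimization
for cumulative constraints,'' in \emph{Advances in Neural Information
Processing Systems}, 2018.

\bibitem{YuanProutiere} D.~Yuan, A.~Proutiere, and G.~Shi, ``Distributed online
optimization with long-term constraints,'' arXiv:1912.09705, 2019.

\bibitem{Yi} X.~Yi, X.~Li, T.~Yang, L.~Xie, Y.~Hong, T.~Chai, and K.~H.
Johansson, ``Distributed online convex optimization with adversarial
constraints: Reduced cumulative constraint violation bounds under Slater's
condition,'' arXiv:2306.00149, 2023.

\bibitem{Zhang} K.~Zhang, L.~Xu, X.~Yi, M.~Cao, K.~H. Johansson, T.~Chai, and
T.~Yang, ``Distributed constrained online nonconvex optimization with
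compressed communication,'' arXiv:2503.22410, 2025.

\bibitem{Li} F.~Li, X.~Yi, G.~Wen, Y.~Shi, T.~Chai, and T.~Yang, ``Dynamic
regret and tightened constraint violation for communication-efficient
distributed online bilevel optimization,'' arXiv:2610.26911, 2026.

\bibitem{Dizon} N.~Dizon and T.~Valkonen, ``Differential estimates for fast
first-order multilevel nonconvex optimisation,'' arXiv:2412.01481, 2024.

\bibitem{Zhou} Y.~Zhou, J.~Shu, L.~Luo, J.~Liu, D.~Meng, G.~Dai, and H.~Ye,
``Sharper analysis of single-loop methods for bilevel optimization,''
arXiv:2607.10263, 2026.

\bibitem{Mokhtari} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro,
``Online optimization in dynamic environments: Improved regret rates for
strongly convex problems,'' arXiv:1603.04954, 2016.

\bibitem{Beck} A.~Beck and M.~Teboulle, ``Mirror descent and nonlinear
projected subgradient methods for convex optimization,'' \emph{Operations
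Research Letters}, vol.~31, no.~3, pp.~167--175, 2003.

\bibitem{Zinkevich} M.~Zinkevich, ``Online convex programming and generalized
infinitesimal gradient ascent,'' in \emph{International Conference on Machine
Learning}, 2003.
\end{thebibliography}
\end{document}
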